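# Dominated Actions under Counterfactual Regret Minimization: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Regret Minimization (CFR) need not approach a Nash equilibrium outside two-player zero-sum games. Gibson stated a substitute guarantee: CFR avoids iteratively strictly dominated actions when the relevant information sets are reached often enough. We give a short, self-contained proof for finite games with perfect recall. We show that the current strategy drops such an action after finitely many iterations, provided that the opponents' reach probabilities have a divergent sum at every information set in the elimination, including the last. Regret matching needs no modification. The action's probability in the average strategy then tends to zero exactly when the player's own reach probabilities also have a divergent sum. The original statement omits this proviso and is false without it.

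## 1 Introduction

Counterfactual Regret Minimization (CFR) (Zinkevich et al. 2008) solves two-player zero-sum extensive-form games by self-play. With more players it can miss equilibrium and still produce strong strategies (Abou Risk and Szafron 2010). A note by Gibson (n.d.) proposes an explanation. Its main result, Theorem 2, says that a slightly modified CFR removes iteratively strictly dominated actions from the average profile. It assumes that the opponents reach the relevant information sets with probability at least $\delta$ on a fraction $\gamma$ of the iterations. The note also announces that the current profile drops these actions in finite time, but it contains no proofs.

The closest work, and the only earlier proof we know of, is Gibson (2013, Theorem 3). As outlined in Section 5 of that paper, the argument sets a linear loss from domination against sublinear regret. It tracks three sets of iterations: those with reach at least $\delta$, those where regret matching has a zero denominator, and those where a dominated action is played. Assuming that the second set has density zero, it concludes that the third does too. Related results for normal-form games are given by Viossat and Zapechelnyuk (2013) and Nisan and Zerah (2026).

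In this short paper, we keep Gibson's comparison of loss with regret and dispense with all three sets. Two observations allow this. First, the loss from a dominated action is at least a constant times the opponents' reach, as one sees by checking pure profiles. No threshold on the reach is then needed. Second, CFR never plays an action with negative regret, even when the denominator is zero. Each step of the elimination therefore ends at a finite time, and passes only an additive constant to the next step. The resulting proof uses no outside result and needs only a divergent sum of reach probabilities.

The note's statement needs two corrections. The opponents' reach condition must include the information set of the final action, as it does in the note's Theorem 1 and in Gibson (2013). Also, the conclusion about the average strategy requires the player herself to keep reaching that information set. Section 4 shows that neither correction can be avoided.

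## 2 Background

We consider a finite extensive-form game with perfect recall, any number of players, and behavioral strategies. Under a profile $\sigma$, let $\pi_i^\sigma(h)$ be the product of the probabilities of player $i$'s actions in the history $h$. Let $\pi_{-i}^\sigma(h)$ be the product for all other actions, including those of chance, and let $\pi^\sigma(h,z)$ be the probability of continuing from $h$ to $z$.

Let $I$ be an information set of player $i$, with action set $A(I)$. By perfect recall, player $i$ has made the same sequence of decisions in every $h\in I$, so $\pi_i^\sigma(h)$ has a common value $\pi_i^\sigma(I)$. The **opponents' reach** $\pi_{-i}^\sigma(I)=\sum_{h\in I}\pi_{-i}^\sigma(h)$ is the probability of arriving at $I$ when player $i$ takes the actions that lead there. The **counterfactual value** is

$$v_i(I,\sigma)=\sum_{h\in I}\pi_{-i}^\sigma(h)\sum_{z}\pi^\sigma(h,z)\,u_i(z),$$

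where $z$ ranges over the terminal histories extending $h$ and $u_i$ is player $i$'s utility.

Write $\sigma_{(I\to a)}$ for $\sigma$ altered to take $a$ at $I$. CFR starts from the uniform profile $\sigma^1$ and maintains the **regrets**

$$r_i^t(I,a)=v_i(I,\sigma^t_{(I\to a)})-v_i(I,\sigma^t),\qquad R_i^T(I,a)=\sum_{t=1}^T r_i^t(I,a).$$

With $x^+=\max\{x,0\}$, it updates by **regret matching** (Hart and Mas-Colell 2000):

$$\sigma_i^{T+1}(I,a)=\frac{R_i^{T,+}(I,a)}{\sum_{b\in A(I)}R_i^{T,+}(I,b)}.\tag{1}$$

When the denominator is zero, standard CFR uses the **uniform rule** and plays all actions equally. The note does not specify its modification. We take it to be the **greedy rule** described in Gibson (2013), which plays only actions of maximal regret. Our results hold for both rules. Since $v_i(I,\sigma^t)$ is the $\sigma^t$-average of the values $v_i(I,\sigma^t_{(I\to a)})$, we always have

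$$\sum_{a\in A(I)}\sigma_i^t(I,a)\,r_i^t(I,a)=0.\tag{2}$$

Finally, define the cumulative reaches and the **average strategy** by

$$P^T(I)=\sum_{t=1}^T\pi_{-i}^{\sigma^t}(I),\qquad W^T(I)=\sum_{t=1}^T\pi_i^{\sigma^t}(I),\qquad \bar\sigma_i^T(I,a)=\frac{\sum_{t=1}^T\pi_i^{\sigma^t}(I)\,\sigma_i^t(I,a)}{W^T(I)}.$$

## 3 Theoretical Analysis

We use Gibson's notion of dominance, with the order of removal made explicit.

**Definition 1** *A list $(I_1,a_1),\dots,(I_m,a_m)$ with $a_j\in A(I_j)$ is an **elimination sequence** if the following holds for each $j$. The player $i$ acting at $I_j$ has a strategy $\sigma_i'$ such that*

$$v_i(I_j,\sigma_{(I_j\to a_j)})<v_i(I_j,(\sigma_i',\sigma_{-i}))$$

*for every profile $\sigma$ that has $\pi_{-i}^\sigma(I_j)>0$ and gives probability zero to $(I_1,a_1),\dots,(I_{j-1},a_{j-1})$. The actions in such a list are **iteratively strictly dominated**, and the first is **strictly dominated**.*

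The main theorem concerns the current strategy:

**Theorem 1** *Let $(I_1,a_1),\dots,(I_m,a_m)$ be an elimination sequence with $P^T(I_j)\to\infty$ for every $j$. Then for every $j$, the regret $R_i^T(I_j,a_j)$ tends to $-\infty$, and $\sigma_i^T(I_j,a_j)=0$ for all sufficiently large $T$.*

Gibson's reach condition at $I_j$ gives $P^T(I_j)\ge\gamma\delta T$ for large $T$, so it implies ours. The corrected forms of his Theorem 1 (the case $m=1$) and Theorem 2 are thus contained in the following:

**Corollary 1** *Under the hypotheses of Theorem 1, let $(I,a)=(I_m,a_m)$. Then $\pi_i^{\bar\sigma^T}(I)\,\bar\sigma_i^T(I,a)=O(1/T)$. Moreover, $\bar\sigma_i^T(I,a)\to0$ if and only if $W^T(I)\to\infty$.*

The proof uses two lemmas. The first rests on the known fact that once some regret is positive, some regret always is (Viossat and Zapechelnyuk 2013, Remark 1, following Hart and Mas-Colell 2001; Burch, Moravčík, and Schmid 2019, Lemma 2).

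**Lemma 1** *If $R_i^T(I,a)<0$, then $\sigma_i^{T+1}(I,a)=0$.*

*Proof.* View $\sigma^t$ and $R^t$ as vectors indexed by $A(I)$, with $R^0=0$. By (2), $\sigma^t\cdot R^t=\sigma^t\cdot R^{t-1}$.

Under the uniform rule, it suffices to show by induction that $R^t$ is zero or has a positive entry. If $R^{t-1}$ has a positive entry, then $\sigma^t\cdot R^{t-1}>0$, so $R^t$ has one too. If $R^{t-1}=0$, then $\sigma^t$ is uniform, so the entries of $R^t$ sum to zero.

Under the greedy rule, the lemma for $T=t-1$ gives $\sigma^t\cdot R^{t-1}\ge0$. So $R^t$ has a nonnegative entry, which gives the lemma for $T=t$. ∎

The second lemma is the CFR regret bound of Zinkevich et al. (2008), applied below one information set and measured in reach. Its ingredients are standard: a telescoping identity (compare Kakade and Langford 2002; Davis, Waugh, and Bowling 2019) and Blackwell's (1956) orthogonality argument. Reach-weighted bounds also appear in Brown and Sandholm (2016).

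Fix an information set $I$ and a strategy $\sigma_i'$ of player $i$. Let $D$ be the set of pairs $(J,b)$, where $J$ is an information set of player $i$ at or after $I$ and $b\in A(J)$. Let $c(J)$ be the product of the probabilities that $\sigma_i'$ gives to her actions on the way from $I$ to $J$, with $c(I)=1$. Put $x(J,b)=c(J)\,\sigma_i'(J,b)\in[0,1]$ and $\Delta=\max_z u_i(z)-\min_z u_i(z)$.

**Lemma 2** *For every $T$,*

$$\sum_{t=1}^T\Big[v_i(I,(\sigma_i',\sigma_{-i}^t))-v_i(I,\sigma^t)\Big]=\sum_{(J,b)\in D}x(J,b)\,R_i^T(J,b)\le|D|\,\Delta\sqrt{P^T(I)}.$$

*Proof.* Starting from $\sigma^t$, switch player $i$ to $\sigma_i'$ one information set at a time, beginning at $I$ and treating each set before those that follow it. The switch at $J$ affects only terminal histories through $J$. These contribute $c(J)$ times the value at $J$ to the value at $I$. Play after $J$ still follows $\sigma^t$, so the switch adds $\sum_b x(J,b)\,r_i^t(J,b)$ to the value at $I$. Summing over $J$ and $t$ gives the equality.

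Now view $r^t$ and $R^t$ as vectors indexed by $D$. At each $J$, the vector $R^{t-1,+}$ is a multiple of $\sigma^t$, possibly zero. Hence $R^{t-1,+}\cdot r^t=0$ by (2). Since $R^t\le R^{t-1,+}+r^t$ entrywise,

$$\|R^{t,+}\|^2\le\|R^{t-1,+}+r^t\|^2=\|R^{t-1,+}\|^2+\|r^t\|^2.$$

We have $|r_i^t(J,b)|\le\Delta\,\pi_{-i}^{\sigma^t}(J)$. Also $\pi_{-i}^{\sigma^t}(J)\le\pi_{-i}^{\sigma^t}(I)\le1$, because $J$ is reached only through $I$. Thus $\|R^{T,+}\|^2\le|D|\Delta^2P^T(I)$, and $x\cdot R^T\le\|x\|\,\|R^{T,+}\|\le|D|\Delta\sqrt{P^T(I)}$. ∎

*Proof of Theorem 1.* We use induction on $j$. Write $(I,a)=(I_j,a_j)$, take $\sigma_i'$ from Definition 1, and call a profile *admissible* if it gives probability zero to the earlier actions in the sequence. We claim that for some $\epsilon>0$, every admissible $\sigma$ satisfies

$$v_i(I,(\sigma_i',\sigma_{-i}))-v_i(I,\sigma_{(I\to a)})\ge\epsilon\,\pi_{-i}^\sigma(I).\tag{3}$$

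Indeed, the left side is zero when the reach is zero and positive otherwise. So some $\epsilon>0$ works for the finitely many admissible pure profiles. Given any admissible $\sigma$, sample an action from it independently at each information set. The resulting pure profile is admissible. No history visits an information set twice, so taking expectations gives (3) for $\sigma$.

By induction, all but finitely many $\sigma^t$ are admissible. Summing (3) over $t\le T$ and applying Lemma 2, we obtain a constant $C$, accounting for those finitely many iterations, such that

$$R_i^T(I,a)\le|D|\,\Delta\sqrt{P^T(I)}-\epsilon P^T(I)+C.\tag{4}$$

The right side tends to $-\infty$. By Lemma 1, $\sigma_i^T(I,a)=0$ for all large $T$. ∎

*Proof of Corollary 1.* By Theorem 1, the numerator of $\bar\sigma_i^T(I,a)$ is eventually a constant $N$, and $N>0$ because $\sigma^1$ is uniform. So $\bar\sigma_i^T(I,a)=N/W^T(I)$ for large $T$, which gives the second claim. For the first, multiply the average probabilities of player $i$'s actions up to and including $a$. Each numerator cancels the next denominator, and the first denominator is $T$, leaving $N/T$. ∎

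Lemma 2 also yields the note's remaining result, its Theorem 3, here without requiring the dominating strategy to be pure:

**Theorem 2** *Let $s_i$ be a pure strategy, and suppose that some $\sigma_i'$ has $u_i(s_i,\sigma_{-i})<u_i(\sigma_i',\sigma_{-i})$ for all $\sigma_{-i}$. Then for every sufficiently large $T$, player $i$ has an information set $J$ with $\pi_i^{s_i}(J)=1$ and $R_i^T(J,s_i(J))<0$.*

*Proof.* Give player $i$ a dummy first move $I$ with a single action. Its regret is zero, $v_i(I,\cdot)=u_i$, and $P^T(I)=T$. Averaging over pure profiles as in (3) shows that $\sigma_i'$ beats $s_i$ by at least some fixed $\epsilon>0$. The equality of Lemma 2 for $s_i$ and its inequality for $\sigma_i'$ give

$$\sum_{J:\ \pi_i^{s_i}(J)=1}R_i^T(J,s_i(J))=\sum_{t=1}^T\big[u_i(s_i,\sigma_{-i}^t)-u_i(\sigma^t)\big]\le|D|\,\Delta\sqrt T-\epsilon T.$$

This is negative for large $T$, so some term on the left is negative. ∎

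## 4 Discussion

The proof of Theorem 1 has the shape of Novikoff's (1962) perceptron argument. Inequality (3) is a margin, which accumulates linearly in the reach, while the positive regrets grow at most as its square root. For a strictly dominated action we may take $C=0$ in (4), so the action is never played again once $P^T(I)>(|D|\Delta/\epsilon)^2$.

One small tree shows why the note's statement must be corrected. At the root, a player chooses Out, ending the game, or In, leading to an information set $I$. The three actions at $I$ pay $0$, $2$, and $3$ to the player who acts there. The action $a$ paying $2$ is strictly dominated.

- **The player's own reach is needed.** Let one player make both decisions, and let Out pay $4$. The opponents' reach at $I$ is always $1$. From the second iteration onward CFR plays only Out, so $\bar\sigma^T(I,a)=1/3$ for all $T$.
- **The opponents' reach is needed at the final information set.** Let a different player act at the root, receiving $1$ for Out and $0$ for In. Again only Out is played after the first iteration. The regrets at $I$ stay at $(-5/6,\,1/6,\,2/3)$, so both the current and the average probability of $a$ tend to $1/5$.

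In both examples, no denominator in (1) vanishes after the first iteration, so the rule for that case is irrelevant.

Gibson (2013) allows arbitrary play at a zero denominator and assumes that such iterations have density zero. Our proof covers that setting too. The assumption forces every information set to have a positive regret at some time, and the proof of Lemma 1 shows that it then has one forever. So Lemma 1 holds for all large $T$, while Lemma 2 does not depend on the rule. Theorem 1 therefore still holds.

Our analysis uses exact counterfactual values and does not treat sampled variants of CFR. It also leaves open the question raised in the note of how much of CFR's practical strength comes from avoiding domination.

## References

Abou Risk, N., and Szafron, D. 2010. Using counterfactual regret minimization to create competitive multiplayer poker agents. In *AAMAS*, 159–166.

Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* **6**:1–8.

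Brown, N., and Sandholm, T. 2016. Strategy-based warm starting for regret minimization in games. In *AAAI*.

Burch, N.; Moravčík, M.; and Schmid, M. 2019. Revisiting CFR⁺ and alternating updates. *Journal of Artificial Intelligence Research* **64**:429–443.

Davis, T.; Waugh, K.; and Bowling, M. 2019. Solving large extensive-form games with strategy constraints. In *AAAI*. arXiv:1809.07893.

Gibson, R. n.d. Counterfactual regret minimization and domination in extensive-form games. Short paper, University of Alberta.

Gibson, R. 2013. Regret minimization in non-zero-sum games with applications to building champion multiplayer computer poker agents. arXiv:1305.0034.

Hart, S., and Mas-Colell, A. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* **68**:1127–1150.

Hart, S., and Mas-Colell, A. 2001. A general class of adaptive strategies. *Journal of Economic Theory* **98**:26–54.

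Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In *ICML*, 267–274.

Nisan, N., and Zerah, E. 2026. Domination-avoiding learning agents cannot collude. arXiv:2606.01275.

Novikoff, A. B. J. 1962. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 615–622.

Viossat, Y., and Zapechelnyuk, A. 2013. No-regret dynamics and fictitious play. *Journal of Economic Theory* **148**:825–842.

Zinkevich, M.; Johanson, M.; Bowling, M.; and Piccione, C. 2008. Regret minimization in games with incomplete information. In *NIPS 20*.
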